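\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Efficient estimation of connectivity in sparse vector autoregressive
models from logarithmically many observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The structure of a sparse vector autoregressive model with $d$ variables can be
learned from a series whose length $N$ is of order $\log d$. The parameters are
then usually refitted by maximum likelihood and converted into measures of
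connectivity. We determine when these measures can be estimated with the
accuracy that classical likelihood theory promises. For well-conditioned
Gaussian models of bounded degree, we construct an estimator that attains the
Cram\'er--Rao bound of the true, unknown structure whenever $N/\log d\to\infty$.
It applies to general analytic functionals, including averages over the whole
network, for which the rate is $(Nd)^{-1/2}$. We prove that the condition on $N$
cannot be weakened, even if the structure is known. We also show that the
likelihood refit can fail for a single coefficient. Given the true structure and
the true noise covariance, it can miss the rate $N^{-1/2}$ when
$N\le d^{1-\varepsilon}$ and diverge when $N\le d^{1/2-\varepsilon}$. Our
construction uses pseudo-likelihood regressions on both the past and the future,
which can be made exactly unbiased.

\medskip\noindent\textbf{Keywords} Vector autoregression \textbullet\
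Pseudo-likelihood \textbullet\ Asymptotic efficiency \textbullet\ Incidental
parameters \textbullet\ Connectivity measures
\end{abstract}

\section{Introduction}

Vector autoregressive (VAR) models \cite{Lut} are used in neuroscience,
economics and psychology to describe how the components of a time series act on
each other. The fitted matrices are seldom the final product. What is reported
is a measure of connectivity, such as Granger causality \cite{Gew}, the directed
transfer function \cite{KB} or partial directed coherence \cite{BS}, either for
one link or averaged over the network.

Suotsalo, Xu, Corander and Pensar \cite{SXCP} proposed a pipeline for fitting
sparse models of this kind. Their method, PLVAR, selects the structure by a
greedy search with a pseudo-likelihood score, after which the non-zero
parameters are estimated by maximum likelihood (ML). They prove that the
structure is estimated consistently for a fixed number $d$ of variables, and they
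name more accurate connectivity measures as a goal. For fixed $d$ this goal is
met, because ML attains the Cram\'er--Rao bound of the sparse model. The method,
however, is intended for large $d$.

The obstacle for large $d$ is bias. An autoregressive coefficient fitted from
$N$ observations has a bias of order $1/N$ \cite{Hur}. An average of $d$
coefficients has a standard error of order $(Nd)^{-1/2}$, so the bias dominates
once $d$ is much larger than $N$. This happens already for $d$ independent
series, and it is a form of the incidental parameter problem \cite{NS,Nic}. We
show below that in a network the biases can also accumulate in one coefficient.
Thus there is an exponential gap between the sample size that suffices for
learning the structure and the one that justifies the refit.

Earlier work leaves this gap open. The theory of sparse VAR models gives error
bounds, support recovery and equivalence with equation-wise least squares
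\cite{BM,KC,CMP}, as well as debiased inference for individual coefficients and
impulse responses \cite{ZR,KPT}. These results do not aim at the information
bound of the joint sparse model or at the rate $(Nd)^{-1/2}$. Corrections for
incidental parameters \cite{HN,DJ,BJW} remove the bias to a fixed order, which
allows $d$ to grow polynomially in $N$. Unbiased estimation of Taylor polynomials
and related higher-order corrections are standard for independent data
\cite{INK,RLTV,KL}, and polynomials of logarithmic degree have been used in
Gaussian white noise and sequence models \cite{LNS,CL}. We use this device too.
The difficulty is to supply it with about $\log d$ independent unbiased
estimates from a single dependent series that is barely longer than $\log d$. We
obtain them by adapting the coding method of Besag \cite{Bes}.

We make three contributions. 1) We construct an estimator that is asymptotically
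normal, with the Cram\'er--Rao variance of the true structure, for analytic
functionals of all the model parameters whenever $N/\log d\to\infty$. 2) We show
that this condition is necessary, already for the average partial directed
coherence. 3) We find the worst-case sample size exponents of the likelihood
refit of the lag matrices: $1/2$ for consistency and $1$ for the rate $N^{-1/2}$.

The rest of this section fixes the model and the functionals. Section 2
describes the estimator and states its efficiency. Section 3 gives the two
negative results, and Section 4 discusses the findings. Appendix A contains
pseudo-code, and Appendices B--D contain the proofs.

\subsection{VAR models}

We observe $y_{1-k},\dots,y_N\in\mathbb{R}^d$, $d\ge3$, from the stationary
process
\begin{equation}\label{eq:var}
y_t=\sum_{h=1}^kA_hy_{t-h}+\epsilon_t=Ax_t+\epsilon_t ,
\end{equation}
where $A=[A_1\cdots A_k]$, the vector $x_t$ stacks $y_{t-1},\dots,y_{t-k}$, and
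the $\epsilon_t$ are independent $N(0,\Sigma)$. The integer $k$ is a known upper
bound on the lag length. Write
\[
\Omega=\Sigma^{-1},\qquad \Lambda=\E\,x_tx_t^\top,\qquad
\cA(z)=I-\sum_{h=1}^kA_hz^h,\qquad X^\sharp(z)=X(1/z)^\top .
\]
The inverse spectral density is proportional to
\begin{equation}\label{eq:Q}
Q(z)=\cA^\sharp(z)\,\Omega\,\cA(z)=\sum_{h=-k}^kQ_hz^h,\qquad Q_{-h}=Q_h^\top .
\end{equation}

We use $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the
operator norm, and $\|\cdot\|_\infty$ for the largest modulus of an entry. The
class $\cM_d(B)$ consists of the models with $k\le B$ such that
\begin{itemize}
\item every row and column of $A_1,\dots,A_k$ and $\Omega$ has at most $B$
non-zero entries, and their moduli lie in $[1/B,B]$;
\item the eigenvalues of $\Omega$ lie in $[1/B,B]$, and
$\|\cA(z)^{-1}\|_\op\le B$ for $|z|\le1$.
\end{itemize}
No chordality or incoherence condition is imposed.

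\subsection{Graphical VAR modeling and connectivity}\label{sec:fun}

As in \cite{SXCP}, the structure of the model consists of the temporal graph,
given by the support of $A$, and the contemporaneous graph, given by the support
of $\Omega$. Let $\Theta$ be the linear space of pairs $\theta'=(A',\Omega')$,
with $\Omega'$ symmetric, that vanish outside the structure. It carries the
Frobenius inner product, and $\Pi$ denotes the projection onto it. The true
parameter is $\theta=(A,\Omega)$. With $e_t=y_t-A'x_t$, the score of one time
step and the Fisher information are
\begin{equation}\label{eq:score}
s_t(\theta')=\Pi\big(\Omega'e_tx_t^\top,\ \tfrac12(\Omega'^{-1}-e_te_t^\top)\big),
\qquad
\cI(U,V)=\Pi\big(\Omega U\Lambda,\ \tfrac12\Sigma V\Sigma\big).
\end{equation}
If the structure is known, the Cram\'er--Rao bound for a functional $f(\theta)$
is $\sigma_f^2/N$, where
\[
\sigma_f^2=\langle\nabla f(\theta),\cI^{-1}\nabla f(\theta)\rangle .
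\]

We call a real functional $f$ \emph{$(r,M)$-regular} if it extends
holomorphically to the set $\|\theta'-\theta\|_\infty<r$ in the complexification
of $\Theta$, and $\|\nabla f\|\le M$ on that set. The radius $r$ is fixed, while
$M>0$ may depend on $d$. Every linear functional is regular with
$M=\|\nabla f\|$, however many parameters it involves.

The usual connectivity measures are regular. For $|z|=1$ and $H=\cA^{-1}$, the
squared partial directed coherence, the squared directed transfer function, and
Geweke's measure of causality from series $j$ to all the others are
\[
\frac{|\cA_{ij}(z)|^2}{(\cA^\sharp\cA)_{jj}(z)},\qquad
\frac{|H_{ij}(z)|^2}{(HH^\sharp)_{ii}(z)},\qquad
\frac1{2\pi}\int_0^{2\pi}\log\frac{Q_{jj}(e^{\mathrm i\omega})}{\Omega_{jj}}\,d\omega .
\]
To extend them, replace $|X_{ij}|^2$ by $X_{ij}X^\sharp_{ji}$. If $r$ is small in
terms of $B$, all the matrices involved stay bounded in operator norm, their
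derivatives are bounded as maps between Frobenius norms, and the denominators
stay away from zero. Hence $M=O(1)$.

Summing either of the first two measures over $i\ne j$, or the third over $j$,
and dividing by $d$ gives a network average. An example is
\begin{equation}\label{eq:pdc}
f_{\rm PDC}=1-\frac1d\sum_{j=1}^d\frac{|\cA_{jj}(z)|^2}{(\cA^\sharp\cA)_{jj}(z)} .
\end{equation}
Each of these is an average of functions of diagonal entries, so the
Cauchy--Schwarz inequality gives $M=O(d^{-1/2})$.

\section{Methods}

The estimator first learns the structure. It then forms a one-step correction of
$f$, which is a function of the unknown parameter. Instead of substituting an
estimate into this function, it estimates the value of the function almost
without bias. Put
\[
\ell=\log(dN),\qquad m=\lceil N^{2/3}\ell^{1/3}\rceil,\qquad J=\lceil\ell\rceil .
\]
Split the times $1,\dots,N$ into consecutive segments $I_1,I_2,I_3$ of lengths
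$m$, $N-2m$ and $m$. When $N/\log d\to\infty$, the middle segment contains almost
all of the data.

\subsection{Learning the network structure}\label{sec:plvar}

We run PLVAR on the whole series with lag length $k$. For one response and a set
$T$ of $p$ regressors out of $n_c$ candidates, its log-score, including the
prior, is up to a constant
\begin{equation}\label{eq:fmpl}
\log\frac{\Gamma(\frac{N+p}2)}{\Gamma(\frac{p+1}2)}-p\log N-\gamma p\log n_c
-\frac{N-1}2\log\mathrm{RSS}(T),
\end{equation}
where RSS is the residual sum of squares. Starting from the empty set, the search
makes the best addition if it raises the score, deletes variables as long as this
raises the score, and repeats. It is applied first to each $y_{t,i}$ with the $kd$
lagged variables as candidates. It is then applied to each least squares residual
with the other $d-1$ residuals as candidates. We take $\gamma=\sqrt{N/\log d}$.
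The following steps use the estimated structure.

\subsection{The one-step correction}\label{sec:onestep}

On $I_1$, compute $\tilde A$ by node-wise least squares. For each node $i$, invert
the residual covariance matrix of $i$ and its contemporaneous neighbors, and keep
row $i$. Symmetrizing the result gives $\tilde\Omega$. Let
$\tilde\theta=(\tilde A,\tilde\Omega)$. Define $\tilde\cI$ by \eqref{eq:score},
with $\tilde\Omega$, $\tilde\Omega^{-1}$ and the sample version of $\Lambda$ on
$I_1$. Set
\begin{equation}\label{eq:F}
\tilde w=\tilde\cI^{-1}\nabla f(\tilde\theta),\qquad
\bar s(\theta')=\frac1{|I_2|}\sum_{t\in I_2}s_t(\theta'),\qquad
F(\theta')=f(\theta')+\langle\tilde w,\bar s(\theta')\rangle .
\end{equation}
The number $F(\theta)$ would be an efficient estimate of $f(\theta)$ if it could
be computed. The classical one-step estimator \cite{vdV} uses $F(\tilde\theta)$,
which brings back a bias of second order.

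\subsection{Two-sided pseudo-likelihood}\label{sec:coding}

Let $\Psi$ be the polynomial map $(A,\Omega)\mapsto(Q_0,\dots,Q_k)$ in
\eqref{eq:Q}, and put $q=\Psi(\theta)$. Call an entry $Q_h(i,j)$ \emph{active} if
it does not vanish identically on $\Theta$. Let $\cQ$ be the linear space of
tuples that are supported on the active entries and have a symmetric first
component. The neighborhood $\partial i$ of node $i$ is the set of pairs
$(h,j)\ne(0,i)$, $|h|\le k$, for which $Q_h(i,j)$ is active. Its size $p_i$ is
bounded in terms of $B$.

For $1\le t\le N-k$, the joint density shows that the law of $y_{t,i}$ given all
the other observations is
\begin{equation}\label{eq:cond}
N\Big(-\sum_{(h,j)\in\partial i}\frac{Q_h(i,j)}{Q_0(i,i)}\,y_{t-h,j},\ \
\frac1{Q_0(i,i)}\Big).
\end{equation}
If the response times are more than $k$ steps apart, \eqref{eq:cond} is therefore
an ordinary linear model with a fixed design.

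Divide $I_3$ into stretches, each made of a \emph{window} of $2k+1$ time steps
followed by $k$ separating time steps. Collect the windows into groups of
$g=\max_ip_i+5$. Within a group, regress the $g$ values of $y_{t,i}$ at the window
centers on the corresponding variables $y_{t-h,j}$, $(h,j)\in\partial i$. From the
coefficients $\hat\beta$ and the residual sum of squares, form
\begin{equation}\label{eq:Qhat}
\hat Q_0(i,i)=\frac{g-p_i-2}{\mathrm{RSS}},\qquad
\hat Q_h(i,j)=-\hat\beta_{(h,j)}\,\hat Q_0(i,i).
\end{equation}
Doing this for every $i$, keeping $h\ge0$ and symmetrizing $\hat Q_0$ gives one
element of $\cQ$ per group. Divide the groups into $J$ sets of equal size,
discarding leftovers, and average within each set. Call the averages
$q_1,\dots,q_J$.

\subsection{Removing the bias}

Let $\tilde q=\Psi(\tilde\theta)$. Regard $\Psi$ as a map on all pairs
$(A',\Omega')$ with $\Omega'$ symmetric, without sparsity constraints, and let
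$\Psi^{-1}$ be its local inverse taking $\tilde q$ to $\tilde\theta$. Define
$G=F\circ\Pi\circ\Psi^{-1}$ near $\tilde q$ in $\cQ$. The estimator is
\begin{equation}\label{eq:fhat}
\hat f=\sum_{S\subseteq\{1,\dots,J\}}\frac{(J-|S|)!}{J!}\,
D^{|S|}G(\tilde q)\big[\,q_j-\tilde q:\ j\in S\,\big].
\end{equation}
Here $D^{|S|}G(\tilde q)$ is the derivative of order $|S|$, viewed as a symmetric
multilinear form, and the term with $S=\emptyset$ is $F(\tilde\theta)$. The
variance estimate is
$\tilde\sigma^2=\langle\nabla f(\tilde\theta),\tilde w\rangle$. If some step is
undefined, the output is arbitrary.

\subsection{Efficiency of the estimator}

\begin{theorem}\label{thm:main}
Fix $B$ and $r$. Consider any sequence of models in $\cM_d(B)$ and
$(r,M)$-regular functionals $f$ with $N/\log d\to\infty$, and put
$w=\cI^{-1}\nabla f(\theta)$. Then
\begin{equation}\label{eq:main}
\hat f-f(\theta)=\frac1N\sum_{t=1}^N\langle w,s_t(\theta)\rangle
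+O_P\Big(\frac M{\sqrt N}\Big(\frac\ell N\Big)^{1/6}\Big).
\end{equation}
In particular, $\hat f-f(\theta)=O_P(M/\sqrt N)$. If
$M=O(\|\nabla f(\theta)\|)$, then $\tilde\sigma/\sigma_f\to1$ in probability and
\[
\sqrt N\,\big(\hat f-f(\theta)\big)/\tilde\sigma\ \longrightarrow\ N(0,1)
\quad\text{in distribution}.
\]
\end{theorem}

The proof is in Appendix B, and its outline is as follows. Given the data outside
the windows, the $q_j$ are independent and exactly unbiased. Their errors at
non-neighboring nodes are exactly uncorrelated, so their covariance matrices
have operator norm $O(J/m)$. Formula \eqref{eq:fhat} is then unbiased for the
Taylor polynomial of $G$ of degree $J$, and the truncation error is exponentially
small in $J$. Its variance is small because the gradient of $F$ nearly vanishes
at $\theta$.

For the network averages of Subsection \ref{sec:fun}, the theorem gives the rate
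$(Nd)^{-1/2}$. Also, $\hat f$ is linear in $f$. Applying it to the coordinates
therefore gives a single estimate of $(A,\Omega)$ that is efficient in every
direction.

The variance $\sigma_f^2/N$ remains a valid lower bound as $d$ grows. Suppose that
$M=O(\|\nabla f(\theta)\|)$, let $e=w/\|w\|$, and consider the models $\theta+ue$
with $|u|\le N^{-1/4}$. The blocks of $\Lambda$ are Fourier coefficients of
$Q^{-1}$, so $\partial_u\Lambda$ has bounded Frobenius norm. Hence the Fisher
information of the sample for $u$ is $N\langle e,\cI e\rangle(1+o(1))$, while
$\partial_uf=\langle\nabla f(\theta),e\rangle(1+o(1))$. By the van Trees
inequality \cite{GL}, every estimator has mean squared error at least
$(1-o(1))\sigma_f^2/N$ somewhere on this segment.

\section{Lower bounds and comparison with maximum likelihood}

\subsection{Necessity of the sample size}

Learning an unknown structure requires a sample size of order $\log d$. The next
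result shows that estimating connectivity requires it even when the structure is
given.

\begin{theorem}\label{thm:lower}
For all $c_0,\varepsilon>0$ there is a $B$ with the following property. If $d$ is
large and $N\le c_0\log d$, then $\cM_d(B)$ contains a family of models, all with
the same structure and the same $\Omega$, over which every estimator $T$ satisfies
\[
\sup\,\mathbb P\big(|T-f_{\rm PDC}|\ge d^{-\varepsilon}\big)\ge1/3 .
\]
\end{theorem}

Together with Theorem \ref{thm:main}, this shows that, as $d\to\infty$, the rate
$(Nd)^{-1/2}$ is attainable for $f_{\rm PDC}$ in every class $\cM_d(B)$ if and only
if $N/\log d\to\infty$. The proof, in Appendix C, uses priors with matching
moments, as in \cite{LNS,CL}.

\subsection{The likelihood refit}

The refit in \cite{SXCP} alternates between updates of $A$ and $\Omega$. The update
of $A$ is the generalized least squares estimator for seemingly unrelated
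regressions \cite{Zel}. We give it the true structure and the true $\Omega$. Thus
$\hat A$ minimizes $\sum_{t=1}^N(y_t-A'x_t)^\top\Omega(y_t-A'x_t)$ over the
matrices $A'$ supported on the true temporal graph.

\begin{theorem}\label{thm:ml}
For every $\varepsilon\in(0,1/4]$ there is a $B$ with the following property. If
$N\to\infty$ and $N\le d^{1-\varepsilon}$, there are VAR(1) models in $\cM_d(B)$
and entries $(i,j)$ such that
\[
\sqrt N\,|\hat A_{ij}-A_{ij}|\to\infty\quad\text{in probability}.
\]
If $N\le d^{1/2-\varepsilon}$, then even $|\hat A_{ij}-A_{ij}|\to\infty$ in
probability. Conversely, for any $B$, any models in $\cM_d(B)$ with
$N/\log d\to\infty$ and any entries $(i,j)$,
\[
\hat A_{ij}-A_{ij}=O_P\big(N^{-1/2}+\sqrt{d\ell}/N\big).
\]
\end{theorem}

On the same models, node-wise least squares has the rate $N^{-1/2}$, and Theorem
\ref{thm:main} applies as soon as $N/\log d\to\infty$. The example in Appendix D
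has a well-conditioned information matrix whose inverse has a row of very large
$\ell_1$ norm. Such row norms appear in the error bounds for penalized likelihood
\cite{RWRY,LW}, where they multiply the penalty. Here there is no penalty, and what
they amplify is the autoregressive bias.

\section{Discussion}

We have shown that the Cram\'er--Rao bound of a sparse graphical VAR model can be
attained at essentially the sample size needed to learn its structure. This holds
for single parameters, for nonlinear connectivity measures and for averages over
the network. Pseudo-likelihood is usually regarded as a computational substitute
for the likelihood. In our construction the likelihood score determines the
variance, while the pseudo-likelihood regressions remove the bias.

The results have several limits. Gaussian noise is used in an essential way in
\eqref{eq:Qhat}. The lower bound on the non-zero parameters is needed only for
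learning the structure, and it can be dropped when a structure of bounded degree
containing the true one is given. Theorem \ref{thm:lower} lets $B$ depend on
$c_0$, so for a fixed $B$ it does not rule out efficiency at $N=C\log d$ with a
large constant $C$. Theorem \ref{thm:ml} concerns the update of $A$ at the true
$\Omega$, not the limit of the alternating iteration. Finally, the results are
asymptotic, and we have not tested the estimator numerically.

\section*{Appendices}
\appendix

\section{Pseudo-code for the estimator}

\begin{algorithm}[h]
\caption{Efficient estimation of a functional $f$}
\begin{algorithmic}[1]
\State Learn the structure by PLVAR with $\gamma=\sqrt{N/\log d}$.
\State Compute $\tilde\theta$, $\tilde w$ and $\tilde q=\Psi(\tilde\theta)$ from $I_1$.
\State Form the function $F$ in \eqref{eq:F} from $I_2$.
\For{each group of windows in $I_3$ and each node $i$}
\State Compute \eqref{eq:Qhat}.
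\EndFor
\State Average the groups into $q_1,\dots,q_J$.
\State \Return $\hat f$ from \eqref{eq:fhat}, with standard error $\tilde\sigma/\sqrt N$.
\end{algorithmic}
\end{algorithm}

The derivatives in \eqref{eq:fhat} are the coefficients of
$G(\tilde q+\sum_jt_j(q_j-\tilde q))$ in the algebra
$\mathbb R[t_1,\dots,t_J]/(t_1^2,\dots,t_J^2)$. A product in this algebra costs
$O(3^J)$ operations, which is polynomial in $dN$. Since the $t_j$ are nilpotent,
$J$ Newton steps with the fixed derivative $D\Psi(\tilde\theta)$ evaluate
$\Psi^{-1}$ exactly. Hence \eqref{eq:fhat} takes polynomially many arithmetic
operations whenever $f$ does.

\section{Efficiency proof}

The constants $c,C>0$ depend only on $B$ and $r$, and $N/\log d$ is taken large.
Put $\tau=\sqrt{\ell/m}\le(\ell/N)^{1/3}$, which tends to zero. We use two
elementary facts.

\emph{Sample moments.} On $|z|=1$ the eigenvalues of $Q(z)$ lie in $[c,C]$. The
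same therefore holds for the covariance matrix of any finite set of the variables
$y_{t,i}$, and for $\cI$. A sample second moment of $(y_t,x_t)$ over $n\ge\ell$
consecutive steps is a quadratic form in standard normal variables, with rank at
most $2n$ and operator norm at most $C/n$. By Bernstein's inequality and a union
bound, with probability at least $1-1/N$,
\begin{equation}\label{eq:conc}
\text{all these moments are within }C\sqrt{\ell/n}\text{ of their means.}
\end{equation}

\emph{Sparse products.} A matrix $X$ with boundedly many non-zero entries in each
row and column has $\|X\|_\op\le C\|X\|_\infty$. If, in addition, $\Pi'$ keeps
boundedly many entries of each row and sets the others to zero, then the
Cauchy--Schwarz inequality in each row gives, for any $Y$,
\begin{equation}\label{eq:mask}
\|\Pi'(XY)\|\le C\|X\|\,\|Y\|_\infty .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
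We use Lemmas \ref{lem:graph}--\ref{lem:polar} below. By Lemma \ref{lem:graph},
$\hat f$ agrees with probability tending to one with the estimator computed from
the true structure. It suffices to analyze the latter.

Let $\cG$ be the $\sigma$-field generated by the observations outside the windows.
Let $\mathcal E\in\cG$ be the event that \eqref{eq:conc} holds on $I_1$ and on
$I_2$. The pilot estimates invert only well-conditioned matrices of bounded size,
and they return $\theta$ when given the exact moments. Hence, on $\mathcal E$,
\[
\|\tilde\theta-\theta\|_\infty+\|\tilde q-q\|_\infty\le C\tau,\qquad
\|\tilde\cI-\cI\|_\op\le C\tau ,
\]
where the second bound uses \eqref{eq:mask}. Cauchy's estimate on the complex line
through $\theta$ and $\tilde\theta$ gives
$\|\nabla f(\tilde\theta)-\nabla f(\theta)\|\le CM\tau$. Therefore
\begin{equation}\label{eq:w}
\|\tilde w-w\|\le CM\tau,\qquad|\tilde\sigma^2-\sigma_f^2|\le CM^2\tau .
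\end{equation}

Let $\hat\Lambda$ and $R$ be the averages of $x_tx_t^\top$ and
$(y_t-A'x_t)x_t^\top$ over $I_2$. Differentiating \eqref{eq:score} gives
\[
D\bar s(\theta')(U,V)=\Pi\Big(VR-\Omega'U\hat\Lambda,\ \
\tfrac12\big(UR^\top+RU^\top-\Omega'^{-1}V\Omega'^{-1}\big)\Big).
\]
Take a complex $\theta'$ with $\rho=\|\theta'-\theta\|_\infty\le c$. On
$\mathcal E$ we have $\|R\|_\infty\le C(\tau+\rho)$,
$\|\hat\Lambda-\Lambda\|_\infty\le C\tau$ and
$\|\Omega'^{-1}-\Sigma\|_\op\le C\rho$. By \eqref{eq:mask},
\[
\|D\bar s(\theta')+\cI\|_\op\le C(\tau+\rho).
\]
Since $\nabla F=\nabla f+(D\bar s)^\top\tilde w$ and $\nabla f(\theta)=\cI w$, it
follows that $\|\nabla F(\theta')\|\le CM$ for $\rho\le c$, and
$\|\nabla F(\theta)\|\le CM\tau$.

By Lemma \ref{lem:factor}, $G$ is holomorphic on $\|q'-q\|_\infty<c$ and has
$\|\nabla G\|\le CM$ there. Moreover $G(q)=F(\theta)$ and
$\|\nabla G(q)\|\le CM\tau$. Both $G$ and $\tilde q$ are $\cG$-measurable. By Lemma
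\ref{lem:coding}, we may apply Lemma \ref{lem:polar} conditionally on $\cG$. On
$\mathcal E$ this gives
\begin{equation}\label{eq:debias}
\E\big[(\hat f-F(\theta))^2\mid\cG\big]\le\frac{CM^2\ell}{m^2}
\le\frac{CM^2}N\Big(\frac\ell N\Big)^{1/3}.
\end{equation}

It remains to treat $F(\theta)-f(\theta)=\langle\tilde w,\bar s(\theta)\rangle$. If
$v=(U,V)\in\Theta$ is known before time $t$, then $\langle v,s_t(\theta)\rangle$ has
conditional mean zero and conditional variance
\begin{equation}\label{eq:cvar}
x_t^\top U^\top\Omega Ux_t+\tfrac12\tr(V\Sigma V\Sigma).
\end{equation}
The vector $v=\tilde w-w$ is known before $I_2$. On $\mathcal E$, by
\eqref{eq:mask} and \eqref{eq:w}, the sum of \eqref{eq:cvar} over $I_2$ is at most
$CNM^2\tau^2$. Stop the martingale before this level is exceeded. Chebyshev's
inequality then gives
$\langle\tilde w-w,\bar s(\theta)\rangle=O_P(M\tau/\sqrt N)$.

The variables $Z_t=\langle w,s_t(\theta)\rangle$ are uncorrelated with variance
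$\sigma_f^2\le CM^2$. The difference between their averages over $I_2$ and over all
times has variance $\sigma_f^2(1/|I_2|-1/N)\le CM^2m/N^2$. These bounds and
\eqref{eq:debias} prove \eqref{eq:main}.

Finally, $Z_t$ is a quadratic polynomial in Gaussian variables, so
$\E Z_t^4\le C\sigma_f^4$. For $v=w$, the time average of \eqref{eq:cvar} has mean
$\sigma_f^2$ and variance at most $C\|U^\top\Omega U\|^2/N\le C\sigma_f^4/N$. These
are the Lyapunov and variance conditions of the martingale central limit theorem
\cite[Corollary 3.1]{HH}. Hence $\sum_tZ_t/(\sigma_f\sqrt N)\to N(0,1)$. If
$M=O(\|\nabla f(\theta)\|)$, then $M=O(\sigma_f)$, and the last assertions follow
from \eqref{eq:main} and \eqref{eq:w}.
\end{proof}

The first lemma follows the usual analysis of forward--backward selection
\cite{Zha,JJR}. We include the argument for the score \eqref{eq:fmpl}.

\begin{lemma}\label{lem:graph}
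The search in Subsection \ref{sec:plvar} returns the true structure with
probability tending to one.
\end{lemma}

\begin{proof}
Consider one regression with true support $T^*$, and suppose that its sample
moments have errors $O(\eta)$, where $\eta=\sqrt{\ell/N}$. Let $v(T)\in[c,C]$ and
$\hat v(T)$ be the population and sample residual variances. For sets of bounded
size, $\hat v(T)=v(T)+O(\eta)$. If also $T\supseteq T^*$, then
$\hat v(T^*)-\hat v(T)=O(\eta^2)$, because the true residual has sample covariance
$O(\eta)$ with each regressor. The penalty per variable in \eqref{eq:fmpl} is of
order $\sqrt{N\log d}$. This is $o(N)$, and its ratio to $N\eta^2$ tends to
infinity. So at a set $T\supseteq T^*$ of bounded size no addition helps, and
deleting any variable outside $T^*$ helps.

If $T\not\supseteq T^*$, the bounds on the eigenvalues and coefficients give
$v(T)-v(T^*)\ge c$. This difference is the covariance between the residual for $T$
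and the true regression function. Hence some $j\in T^*$ has covariance at least $c$
in modulus with that residual, and $v(T)-v(T\cup\{j\})\ge c$. The best addition
thus raises the score by at least $cN$. The total increase over sets of any fixed
bounded size is at most $CN$ for large $N$, and these two constants do not depend
on the size bound. By induction there are at most $C/c$ additions. The sets
therefore stay bounded, and the search ends at $T^*$.

By \eqref{eq:conc}, this applies to all the temporal regressions at once. Least
squares on the true parents then has entrywise error $O(\eta)$, and so does the
residual covariance matrix. Hence it also applies to the contemporaneous
regressions.
\end{proof}

\begin{lemma}\label{lem:factor}
The map $\Psi$ is injective on an operator norm ball of radius $c$ about $\theta$.
For the corresponding inverse, $\vartheta=\Pi\circ\Psi^{-1}$ is holomorphic on a set
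$\|q'-q\|_\infty<c$ in the complexification of $\cQ$. On that set,
\[
\|\vartheta(q')-\theta\|_\infty\le C\|q'-q\|_\infty,\qquad
\|D\vartheta(q')\delta\|\le C\|\delta\| .
\]
\end{lemma}

\begin{proof}
Let $\delta Q$ be the derivative of \eqref{eq:Q} at $\theta$ in a direction
$(\delta\cA,\delta\Omega)$, and put $U=\delta\cA\,\cA^{-1}$. Then
\[
(\cA^\sharp)^{-1}\,\delta Q\,\cA^{-1}=U^\sharp\Omega+\delta\Omega+\Omega U .
\]
By stability, $U$ contains only positive powers of $z$. The Fourier coefficients of
orders $0,1,\dots,k$ of the left side are therefore
$\delta\Omega,\Omega U_1,\dots,\Omega U_k$. They determine the polynomial
$\delta\cA=U\cA$, which has degree at most $k$. This bounds
$(\delta\cA,\delta\Omega)$ by $C$ times the norm of $\delta Q$, in both the operator
and the Frobenius norm. The domain and the target of $\Psi$ have the same dimension,
so $D\Psi(\theta)$ is invertible, with an inverse bounded in both norms.

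Since $\Psi$ is a cubic matrix polynomial, $D\Psi(\theta')-D\Psi(\theta)$ has size
$O(\|\theta'-\theta\|_\op)$ for both norms. Hence
\[
\theta'\mapsto\theta'-D\Psi(\theta)^{-1}\big(\Psi(\theta')-q'\big)
\]
is a contraction on a small operator norm ball about $\theta$, and it maps the ball
into itself when $\|q'-q\|_\op\le c$. This gives injectivity and a holomorphic
inverse. By a Neumann series, the derivative of the inverse is bounded in both norms.
To finish, note that $\|\cdot\|_\op\le C\|\cdot\|_\infty$ on $\cQ$, that
$\|\cdot\|_\infty\le\|\cdot\|_\op$ always, and that $\Pi$ increases neither
$\|\cdot\|$ nor $\|\cdot\|_\infty$.
\end{proof}

\begin{lemma}\label{lem:coding}
Given $\cG$, the vectors $q_1,\dots,q_J$ are independent, have mean $q$, and have
covariance matrices of operator norm at most $CJ/m$.
\end{lemma}

\begin{proof}
Each factor of the joint density involves at most $k+1$ consecutive times, so no
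factor meets two windows. Given $\cG$, the windows are thus independent and Gaussian.
They have a common covariance matrix, whose eigenvalues lie in $[c,C]$. Their means
may be arbitrary.

Fix a group and a node $i$. Let $\cG_i\supseteq\cG$ be generated by all the
observations except the $g$ responses of this regression. The design matrix $X$ is
$\cG_i$-measurable. By \eqref{eq:cond}, given $\cG_i$, the vector $\hat\beta$ is
normal and unbiased with covariance $(X^\top X)^{-1}/Q_0(i,i)$. It is independent of
$Q_0(i,i)\,\mathrm{RSS}\sim\chi^2_\nu$, where $\nu=g-p_i\ge5$. The reciprocal of
$\chi^2_\nu$ has mean $1/(\nu-2)$ and a finite second moment. The vector $\xi_i$ of
errors in \eqref{eq:Qhat} therefore satisfies
\[
\E[\xi_i\mid\cG_i]=0,\qquad
\E[\|\xi_i\|^2\mid\cG_i]\le C\big(1+\tr(X^\top X)^{-1}\big).
\]

A diagonal entry of $(X^\top X)^{-1}$ is the reciprocal of the squared distance from
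one column of $X$ to the span of the others. All the regressors lie inside the
windows. So, given $\cG$ and the other columns, the entries of this column are
independent normal variables with a common variance of at least $c$. The squared
distance is that variance times a noncentral $\chi^2_{\nu+1}$ variable, which
stochastically dominates the central one. Hence $\E[\|\xi_i\|^2\mid\cG]\le C$,
whatever the values outside the windows are.

If $j\ne i$ and $Q_0(j,i)$ is not active, the regression for $j$ uses none of the
responses for $i$. Then $\xi_j$ is $\cG_i$-measurable, and
$\E[\xi_i\xi_j^\top\mid\cG]=0$. The covariance matrix of $(\xi_1,\dots,\xi_d)$ thus
has bounded entries and boundedly many non-zero entries in each row. Its operator norm
is at most $C$. Discarding coordinates and symmetrizing preserve this bound. Finally,
each $q_j$ is an average of at least $cm/J$ independent groups.
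\end{proof}

\begin{lemma}\label{lem:polar}
Let $G$ be a non-random holomorphic function on $\|q'-q\|_\infty<r_1$, where
$r_1\ge c$. Suppose that $\|\nabla G\|\le CM$ there and that
$\|\nabla G(q)\|\le CM\tau$. Let $\tilde q$ be non-random with
$\|\tilde q-q\|_\infty\le C\tau$. Let $q_1,\dots,q_J$ be independent, with mean $q$ and
covariance matrices of operator norm at most $CJ/m$. Then the sum \eqref{eq:fhat}
satisfies $\E(\hat f-G(q))^2\le CM^2\ell/m^2$.
\end{lemma}

\begin{proof}
Let $P$ be the Taylor polynomial of $G$ of degree $J$ at $\tilde q$. We may assume that
$\|\tilde q-q\|_\infty\le r_1/12$. By Cauchy's estimate, the term of degree $j$ in the
expansion of $\nabla G(\tilde q+\delta)$ has norm at most
$CM(3\|\delta\|_\infty/2r_1)^j$. Hence $\|\nabla P\|\le CM$ on
$\|q'-q\|_\infty\le r_1/4$, and $\|\nabla P-\nabla G\|\le CM\min(\tau,e^{-J})$ on the
segment from $\tilde q$ to $q$. Since $\|\tilde q-q\|\le C\sqrt d$ and $e^J\ge dN$,
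\begin{equation}\label{eq:trunc}
|P(q)-G(q)|\le CM/N,\qquad\|\nabla P(q)\|\le CM\tau .
\end{equation}

The sum \eqref{eq:fhat} is symmetric in $q_1,\dots,q_J$ and affine in each of them. It
equals $P(q')$ when all of them equal $q'$. By polarization, these properties determine
it. We may therefore expand it about $q$ instead:
\[
\hat f=P(q)+\sum_{S\ne\emptyset}\frac{(J-|S|)!}{J!}\,T_{|S|}\big[\,q_j-q:\ j\in S\,\big],
\qquad T_j=D^jP(q).
\]
The summands are centered and orthogonal. The covariance of a tensor product of
independent centered vectors is the tensor product of their covariances. Writing
$\|T_j\|$ for the Euclidean norm of the array of coefficients, we get
\begin{equation}\label{eq:hoef}
\operatorname{Var}\hat f\le\sum_{j=1}^J\binom Jj^{-1}\frac{\|T_j\|^2}{j!^2}
\Big(\frac{CJ}m\Big)^j\le\sum_{j=1}^J\frac{\|T_j\|^2}{j!^2}\Big(\frac{Cj}m\Big)^j .
\end{equation}

For $j\ge2$, let $\zeta_1,\dots,\zeta_{j-1}$ have independent random signs as their
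coordinates in the natural orthonormal basis of $\cQ$. Then $\|\zeta_a\|_\infty\le1$ and
\[
\|T_j\|^2=\E\big\|D^{j-1}(\nabla P)(q)[\zeta_1,\dots,\zeta_{j-1}]\big\|^2 .
\]
Apply Cauchy's formula to $\nabla P(q+\sum_az_a\zeta_a)$ on the circles
$|z_a|=r_1/(4j)$. It gives $\|T_j\|\le CM(4j/r_1)^{j-1}\le MC^jj!$, with no dependence
on $d$. As $J/m\to0$, the terms with $j\ge2$ in \eqref{eq:hoef} sum to at most
\[
M^2\sum_{j\ge2}(Cj/m)^2\,2^{2-j}\le CM^2/m^2 .
\]
By \eqref{eq:trunc}, the term with $j=1$ is at most $CM^2\tau^2/m=CM^2\ell/m^2$, and the
squared bias is at most $CM^2/N^2$.
\end{proof}

\section{Proof of the lower bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume that $\varepsilon\le1/2$. Take $\lfloor d/2\rfloor$ independent pairs of
series, and add one white noise series if $d$ is odd. In each pair, $u_t$ is white noise
with variance $\eta^2$, and $v_t=au_{t-1}+\epsilon_t$ with $\epsilon_t\sim N(0,1)$. The
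coefficient $a\in[1,3]$ depends on the pair, and the constant $\eta\le1$ is chosen below.
These models lie in $\cM_d(B)$ with $B=\max(4,\eta^{-2})$, and
\[
f_{\rm PDC}=\frac1d\sum_{\rm pairs}\psi(a),\qquad
\psi(a)=\frac{a^2}{1+a^2}=1-\operatorname{Im}\frac1{a-\mathrm i}.
\]

Let $p=\lfloor\varepsilon\log d/6\rfloor$ and $a_j=1+x+j/p$ for $j=0,\dots,p$, where
$x\in[0,1]$. The argument of $\prod_j(a_j-\mathrm i)$ has derivative at least
$(p+1)/10$ in $x$. For large $d$ we can thus choose $x$ so that this product is purely
imaginary. Let the priors $\pi_0$ and $\pi_1$ put mass $2^{1-p}\binom pj$ on $a_j$ for even
and odd $j$, respectively. Up to sign, integration against $\pi_0-\pi_1$ is $2^{1-p}$ times
the $p$th difference with step $1/p$. Therefore
\begin{equation}\label{eq:gap}
\Big|\int\psi\,d(\pi_0-\pi_1)\Big|=\frac{2^{1-p}\,p!\,p^{-p}}{\prod_j|a_j-\mathrm i|}
\ge\frac{2\,(2e)^{-p}}{10^{(p+1)/2}}\ge\frac{18^{-p}}2\ge\frac{d^{-\varepsilon/2}}2 .
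\end{equation}

Reveal $u_{-1}$ to the estimator, and let $U^2=\sum_{t=-1}^{N-1}u_t^2$. Given the $u_t$, a
sufficient statistic for $a$ has the law $N(aU,1)$. The $p$th derivative of the standard
normal density has $L^1$ norm at most $\sqrt{p!}$, and
$\E U^p\le\eta^p(N+1+p)^{p/2}$. For one pair, the total variation distance between the two
mixtures is therefore at most
\[
2^{-p}\sqrt{p!}\ \E(U/p)^p\le\Big(\eta\sqrt{(N+1+p)/p}\Big)^p .
\]
The ratio $(N+1+p)/p$ is bounded in terms of $c_0$ and $\varepsilon$. A small enough
constant $\eta$ makes the distance at most $d^{-2}$.

Draw all the coefficients independently from $\pi_0$, or all from $\pi_1$. The two laws of
the data are then within $1/d$ in total variation. Under either prior, $f_{\rm PDC}$ has
standard deviation $O(d^{-1/2})$. By \eqref{eq:gap}, its two means differ by at least
$d^{-\varepsilon/2}/6$. Suppose that an estimator had error below $d^{-\varepsilon}$ with
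probability above $2/3$ for every model in the family. It would give a test whose two error
probabilities sum to at most $2/3+o(1)$. This contradicts the total variation bound.
\end{proof}

\section{Proof for the likelihood refit}

\begin{proof}[Proof of Theorem \ref{thm:ml}]
Index the temporal edges by $a=(i_a,j_a)$, where $i_a$ is the response and $j_a$ the
regressor. Let $\hat\Lambda=N^{-1}\sum_{t=1}^Nx_tx_t^\top$ and
\[
\cJ_{aa'}=\Omega_{i_ai_{a'}}\Lambda_{j_aj_{a'}},\qquad
E_{aa'}=\Omega_{i_ai_{a'}}(\hat\Lambda-\Lambda)_{j_aj_{a'}},\qquad
s_a=\frac1N\sum_{t=1}^N(\Omega\epsilon_t)_{i_a}x_{t,j_a}.
\]
The normal equations give $\hat A-A=(\cJ+E)^{-1}s$. The eigenvalues of $\cJ$ lie in
$[c,C]$, and $s$ has mean zero and covariance $\cJ/N$. The matrix $E$ has boundedly many
non-zero entries in each row, so $\|E\|_\op=O_P(\sqrt{\ell/N})$ by \eqref{eq:conc}. Hence
$\|\hat A-A-\cJ^{-1}s\|=O_P(\sqrt{d\ell}/N)$. This proves the converse statement.

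\emph{The model.} Fix an integer $\lambda\ge3$ such that $b=\lambda^4$ satisfies
$\log3/\log b\le\varepsilon/3$. Constants may now depend on $\lambda$. Take a rooted
$b$-ary tree of depth $R$ with $D$ non-root vertices, where $R$ is the largest depth for
which $4D+1\le\min(d,N^3)$. Thus $D$ is of order $\min(d,N^3)$.

For a vector $z$ indexed by all the vertices and a non-root vertex $e$, put
$(L_\pm z)_e=\lambda z_e\pm z_{\text{parent}(e)}$. Let $T_\pm=I+L_\pm L_\pm^\top$. The
entries of $T_\pm$ are $\kappa=\lambda^2+2$ on the diagonal, $\pm\lambda$ between parent and
child, $1$ between siblings, and zero otherwise.

Let $z_t,w_t,n_t$ be standard normal vectors and let $\chi_t\sim N(0,T_-^{-1})$, all
independent of each other and over time. The observed series are $z_t$, $w_t$ and
\begin{align*}
u_t&=w_{t-1}+\epsilon^u_t,&\epsilon^u_t&=L_+z_t+w_t+n_t,\\
v_t&=u_{t-1}+\epsilon^v_t,&\epsilon^v_t&=\epsilon^u_t+\chi_t .
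\end{align*}
Add independent white noise series to reach dimension $d$; they play no further role. The
quadratic form of $\Omega$ is
\[
\|z\|^2+\|w\|^2+\|u-L_+z-w\|^2+(v-u)^\top T_-(v-u).
\]
Thus $\Omega$ has integer entries and bounded degree, and it is well conditioned. Also
$A^3=0$ and $\|A\|_\op=1$. The model therefore lies in $\cM_d(B)$ for a $B$ that depends
only on $\lambda$.

The temporal edges are $\alpha_e:w_e\to u_e$ and $\beta_e:u_e\to v_e$. We have
$\Lambda_{ww}=\Lambda_{uw}=I$ and $\Lambda_{uu}=T_++2I$. With $\circ$ denoting the entrywise
product,
\[
\cJ_{\alpha\alpha}=(\kappa+1)I,\qquad\cJ_{\alpha\beta}=-\kappa I,\qquad
\cJ_{\beta\beta}=T_-\circ(T_++2I).
\]
Let $K=\cJ_{\beta\beta}-\frac{\kappa^2}{\kappa+1}I$ be the Schur complement. Then
$(\cJ^{-1})_{\beta\beta}=K^{-1}$ and
$(\cJ^{-1})_{\beta\alpha}=\frac\kappa{\kappa+1}K^{-1}$.

\emph{Expansion.} Fix a vertex $e_1$ of depth one, and let $\mu$ be the column of
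$\cJ^{-1}$ indexed by $\beta_{e_1}$. The error in this coefficient is
\begin{equation}\label{eq:exp}
\mu^\top s-W+\mu^\top E\cJ^{-1}E(\cJ+E)^{-1}s,\qquad W=\mu^\top E\cJ^{-1}s .
\end{equation}
The entries of $E$ and $\cJ^{-1}s$ are centered Gaussian quadratic forms with variance
$O(1/N)$. They thus have exponential tails on the scale $N^{-1/2}$. Since $D\le N^3$, both
$\|E\|_\op$ and $\|\cJ^{-1}s\|_\infty$ are $O(\log N/\sqrt N)$ in $L^4$. The first term in
\eqref{eq:exp} is $O_P(N^{-1/2})$, and the last is $O_P(\sqrt D\,N^{-3/2}\log^2N)$.

Let $Y^2=\max_iN^{-1}\sum_{t=0}^Ny_{t,i}^2$, where the maximum is over the $4D+1$ series.
For the same reason, $Y$ is bounded in $L^4$. The entries of $E$ and $s$ are affine in
boundedly many sample moments, and each series occurs in boundedly many entries. Their
derivatives in a direction $\delta y$ of the data therefore satisfy
$\|\delta E\|+\|\delta s\|\le CYN^{-1/2}\|\delta y\|$. Since $\|\mu\|\le C$ and $E$ is sparse,
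\[
\|\nabla_yW\|\le CYN^{-1/2}\big(\|\cJ^{-1}s\|_\infty+\|E\|_\op\big).
\]
The covariance matrix of the data has bounded operator norm. The Gaussian Poincar\'e
inequality gives $\operatorname{Var}W\le C/N$.

\emph{The mean of $W$.} We have
$\operatorname{Cov}(y_t,\Omega\epsilon_{t'})=A^{t-t'}$ for $t\ge t'$, and zero otherwise.
Between a regressor and a response, the only non-zero entries occur when $t=t'$ and both are
the same $u_e$. The edge is then $\alpha_e$. Among the regressors at time $t$, only $u_e$ is
correlated with $w_{t-1,e}$, and the covariance is one. Isserlis' formula gives
\[
\E[\hat\Lambda_{jj'}s_a]=\frac{2(N-1)}{N^2}\quad\text{if }j=j'=u_e\text{ and }a=\alpha_e,
\]
and zero for all other regressors $j,j'$ and edges $a$. Consequently
\[
\E W=\frac{2(N-1)}{N^2}\,\phi_{e_1},\qquad\phi=K^{-1}\omega,\qquad
\omega_e=\frac{\kappa^2}{\kappa+1}(K^{-1})_{ee}\ge c .
\]

By symmetry, $\omega_e$ and $\phi_e$ depend only on the depth $h$ of $e$. The equation
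$K\phi=\omega$ becomes
\[
a_0\phi_h-\lambda^2\phi_{h-1}-b\lambda^2\phi_{h+1}=\omega_h\quad(1\le h\le R),
\qquad\phi_0=\phi_{R+1}=0,
\]
where $a_0=K_{ee}+b-1\le\kappa(\kappa+2)+b\le3b$. After the scaling
$\phi_h\mapsto b^{h/2}\phi_h$, the matrix of this system is symmetric and positive definite,
with non-positive off-diagonal entries. Its inverse is therefore entrywise non-negative, and
$\phi\ge0$. It follows that $\phi_R\ge c$ and $\phi_h\ge(\lambda^2/3)\phi_{h+1}$. Hence
\[
\phi_1\ge c\,(\sqrt b/3)^R\ge c\,D^{1/2-\varepsilon/3}.
\]

\emph{Conclusion.} We have $\E W\ge cD^{1/2-\varepsilon/3}/N$. Since
$D^{\varepsilon/3}\le N^{1/4}$, the last term in \eqref{eq:exp} is $o_P(\E W)$. If
$N\le d^{1-\varepsilon}$, then $\sqrt N\,\E W\to\infty$, so the error equals
$-(1+o_P(1))\,\E W$. If $N\le d^{1/2-\varepsilon}$, then also $\E W\to\infty$.
\end{proof}

\end{document}
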